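\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Dual Ascent for Constrained LQG Games: A Short Convergence Proof under Cocoercivity and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $O(1/k)$ convergence theorem of Ren, Salizzoni, G\"ursoy and Kamgarpour for dual ascent in constrained linear quadratic Gaussian games. As stated, under strong duality alone, the theorem is false: we give a two-player game in which the iterates cycle. We then prove its conclusion, for the same algorithm and step sizes, when a shared multiplier exists and the constraints respond cocoercively to the multiplier. This includes all games with the concavity and gradient properties used in the original proof. It also includes robots coupled only through constraints, for which the gradient property generally fails. The proof is a compactness argument followed by the ratio test.
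\end{abstract}

\section{Introduction}

Robots that share a workspace must respect common safety constraints while pursuing separate goals. One way to coordinate them is to put a price on each constraint, let the robots play the resulting unconstrained game, and raise the prices of the violated constraints. Safety then depends on whether the prices settle at an equilibrium.

For linear quadratic Gaussian (LQG) games, the unconstrained game is solved by dynamic programming \cite{Basar}. Ren et al.\ \cite{Ren} combined this with dual ascent, after replacing chance constraints by affine constraints on the mean trajectory. Their main theorem asserts an $O(1/k)$ bound on each player's dual value. Its proof treats that value as a concave function, derives a formula for its gradient, telescopes a smoothness estimate and applies Jensen's inequality.

Short proofs of this type are known for projected gradient methods \cite{Bubeck,Bansal}. However, they need the update direction to be the gradient of the function being estimated. In a game this generally fails, because the opponents also react to the prices.

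Another approach studies the prices directly, as solutions of a linear complementarity problem; see \cite{Bemporad} for this reduction in static games. Luo and Tseng \cite{LuoTseng} proved linear convergence of splitting iterations for symmetric problems of this kind, and Tseng \cite{Tseng} treated monotone variational inequalities. These analyses rest on an error bound for the distance to the solution set. Recently, Franci and Bianchi \cite{Franci} obtained linear convergence of a forward-backward method for games with full-rank coupling constraints. We also study the prices directly, but use neither an error bound nor a rank condition.

The theorem of \cite{Ren} cannot be proved without an additional hypothesis. Our contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of its conclusion under a cocoercivity condition, keeping the solvability conditions of \cite{Ren} (Theorem~\ref{thm:main}). Cocoercivity follows from the properties on which the original proof relies. Our bound is two-sided and also covers the multipliers and the policies.
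\item We verify cocoercivity for robots with separate dynamics and costs (Proposition~\ref{prop:dec}).
\item We disprove the original statement with a game that satisfies all of its hypotheses and has a unique shared multiplier (Proposition~\ref{prop:cex}).
\end{itemize}

\textit{Notations:} We write $[N]=\{1,\dots,N\}$ and $\|x\|_P^2=x^\top Px$. The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Vector inequalities and the positive part $(\cdot)_+$ act coordinatewise.

\section{Problem Formulation}

We work with the reformulated game of \cite{Ren}. From a known state $x_0$, a group of $N$ players drives the system
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+\sum_{i=1}^N B_t^iu_t^i+w_t,\qquad 0\le t<T,
\end{equation}
where the $w_t$ are independent zero-mean Gaussian vectors. Player $i$ chooses a feedback policy $u_t^i=\gamma_t^i(x_t)$ and pays
\begin{equation}\label{eq:cost}
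\cJ^i(\gamma)=\bbE\sum_{t=0}^{T-1}\Big(\|x_{t+1}\|^2_{Q^i_{t+1}}+\|u^i_t\|^2_{R^i_t}\Big),
\end{equation}
with $Q_t^i\succeq0$ and $R_t^i\succ0$. Here $\gamma=(\gamma^i,\gamma^{-i})$ is the joint policy. The players share $M$ constraints
\begin{equation}\label{eq:con}
g(\gamma):=c+\sum_{t=1}^T C_t\,\bbE x_t\le0 .
\end{equation}

\begin{definition}
A policy satisfying \eqref{eq:con} is a feedback generalized Nash equilibrium (GNE) if each $\gamma^i$ minimizes $\cJ^i(\cdot,\gamma^{-i})$ subject to \eqref{eq:con}.
\end{definition}

\section{Solving the Constrained Game}

\subsection{Shared multipliers}

For $\lambda\in\bbR^M$, consider the unconstrained game with costs
\[
\cL^i(\gamma,\lambda)=\cJ^i(\gamma)+\lambda^\top g(\gamma).
\]
Two solvability conditions are needed to state the theorem of \cite{Ren}, and we keep them throughout.
\begin{itemize}
\item[(S1)] Each stage of the dynamic programming recursion for this game has a unique equilibrium. We call the resulting feedback Nash equilibrium $\gamma_\lambda$.
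\item[(S2)] There is a \emph{shared multiplier}, that is, a vector $\lambda^*$ with
\begin{equation}\label{eq:kkt}
\lambda^*\ge0,\quad g(\gamma_{\lambda^*})\le0,\quad \lambda^{*\top}g(\gamma_{\lambda^*})=0 .
\end{equation}
\end{itemize}
The policy $\gamma_{\lambda^*}$ is a feedback GNE. Indeed, if $\gamma$ arises from it by a feasible deviation of player $i$, then
\[
\cJ^i(\gamma)\ge\cL^i(\gamma,\lambda^*)\ge\cL^i(\gamma_{\lambda^*},\lambda^*)=\cJ^i(\gamma_{\lambda^*}).
\]
As in \cite{Ren}, the dual value of player $i$ is
\begin{equation}\label{eq:D}
\cD^i(\lambda):=\min_{\gamma^i}\cL^i(\gamma^i,\gamma^{-i}_\lambda,\lambda)=\cL^i(\gamma_\lambda,\lambda).
\end{equation}
The only further hypothesis made there is strong duality.

\begin{assumption}\label{as:gap}
For every $i\in[N]$ and every $\gamma^{-i}$, we have $\inf_{\gamma^i}\sup_{\lambda\ge0}\cL^i=\sup_{\lambda\ge0}\inf_{\gamma^i}\cL^i$.
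\end{assumption}

\subsection{Convergence of dual ascent}

Given $\lambda_{(1)}\ge0$ and a step size $\eta>0$, Algorithm~1 of \cite{Ren} computes
\begin{equation}\label{eq:alg}
\lambda_{(l+1)}=\big(\lambda_{(l)}+\eta\,g(\gamma_{\lambda_{(l)}})\big)_+,\quad
\bar\lambda_k=\frac1k\sum_{l=1}^k\lambda_{(l)},
\end{equation}
and returns $\gamma_{\bar\lambda_k}$. We need one standard fact about the game, which is proved in the Appendix.

\begin{lemma}\label{lem:affine}
Under (S1), the inputs prescribed by $\gamma_\lambda$ are linear in $(x_t,\lambda)$, each $\cD^i$ is a polynomial of degree at most two, and
\[
g(\gamma_\lambda)=q-H\lambda
\]
for some $q\in\bbR^M$ and $H\in\bbR^{M\times M}$.
\end{lemma}

Let $L=\|H\|$, which we take to be positive so that $1/L$ is defined. In the notation of \cite{Ren}, $H=-\tilde L^\top$. Theorem~1 of \cite{Ren} asserts that, under Assumption~\ref{as:gap} and for $\eta\in(0,1/L)$, some $\xi>0$ satisfies
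\begin{equation}\label{eq:claim}
\cD^i(\lambda^*)-\cD^i(\bar\lambda_k)\le\xi/k\qquad\text{for all }k\ge1 .
\end{equation}
Section~\ref{sec:cex} refutes this assertion. We replace Assumption~\ref{as:gap} by the following cocoercivity condition.

\begin{assumption}\label{as:coco}
$\|Hv\|^2\le 2L\,v^\top Hv$ for all $v\in\bbR^M$.
\end{assumption}

This is equivalent to $\|I-H/L\|\le1$, so it can be tested before running the algorithm. It allows $H$ to be singular or nonsymmetric. It holds whenever $H$ is symmetric positive semidefinite, since then $H^2\preceq LH$.

\begin{remark}\label{rem:cover}
The proof in \cite{Ren} rests on the premises that $\cD^i$ is concave and that $\nabla\cD^i(\lambda)=g(\gamma_\lambda)$ for $\lambda\ge0$. In any game where they are true, $-H$ is the Hessian of a concave function, so Assumption~\ref{as:coco} holds. The shared multipliers are then exactly the maximizers of $\cD^i$ over $\lambda\ge0$, and all give the same value $\cD^i(\lambda^*)$. For every such game, the next theorem therefore yields \eqref{eq:claim} exactly as stated.
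\end{remark}

\begin{theorem}\label{thm:main}
Let (S1), (S2) and Assumption~\ref{as:coco} hold, and let $\eta\in(0,1/L)$. From any $\lambda_{(1)}\ge0$, the iterates \eqref{eq:alg} converge geometrically to a shared multiplier $\lambda^*$. Moreover, there are $\kappa,\xi>0$ such that, for all $k\ge1$ and $i\in[N]$,
\[
\|\bar\lambda_k-\lambda^*\|\le\frac{\kappa}{k},\qquad
\big|\cD^i(\lambda^*)-\cD^i(\bar\lambda_k)\big|\le\frac{\xi}{k}.
\]
\end{theorem}

\begin{proof}
The algorithm iterates $F(\lambda)=(\lambda+\eta(q-H\lambda))_+$, a continuous map on $\bbR^M$ whose fixed points are the solutions of \eqref{eq:kkt}.

\emph{Step 1: the iterates converge.} By Assumption~\ref{as:coco},
\begin{equation}\label{eq:lin}
\|v-\eta Hv\|^2\le\|v\|^2-\eta\,(1/L-\eta)\,\|Hv\|^2 .
\end{equation}
So the affine part of $F$ either strictly shortens the difference of two points or leaves that difference unchanged. The same holds for $(\cdot)_+$, because $a_+-b_+$ lies between $0$ and $a-b$ for real $a,b$. Hence it holds for $F$, and every fixed point $z$ satisfies
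\begin{equation}\label{eq:para}
\|F(\lambda)-z\|<\|\lambda-z\|\quad\text{unless }F(\lambda)=\lambda .
\end{equation}
Take a fixed point $z$, using (S2). The distances $\|\lambda_{(l)}-z\|$ decrease to a limit $d$, so the iterates have a cluster point $\lambda^*$. By continuity, both $\lambda^*$ and $F(\lambda^*)$ lie at distance $d$ from $z$. Thus $\lambda^*$ is fixed, by \eqref{eq:para}. Applying \eqref{eq:para} with $z=\lambda^*$ gives $\lambda_{(l)}\to\lambda^*$.

\emph{Step 2: they converge geometrically.} Put $y=\lambda^*+\eta(q-H\lambda^*)$, and choose $r>0$ with $r\le|y_j|$ whenever $y_j\ne0$. Let $\|v\|=r$. Since $\|v-\eta Hv\|\le r$ by \eqref{eq:lin}, each coordinate of $y+s(v-\eta Hv)$ stays nonnegative or stays nonpositive for $s\in[0,1]$. So $F$ is affine on the segment from $\lambda^*$ to $\lambda^*+v$:
\begin{equation}\label{eq:hom}
F(\lambda^*+sv)-\lambda^*=s\big(F(\lambda^*+v)-\lambda^*\big).
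\end{equation}

If some iterate equals $\lambda^*$, this step is finished. Otherwise write $\lambda_{(l)}=\lambda^*+s_lv_l$ with $\|v_l\|=r$ and $0<s_l\to0$. Once $s_l\le1$, \eqref{eq:hom} gives
\[
s_{l+1}/s_l=\|F(\lambda^*+v_l)-\lambda^*\|/r .
\]
Suppose that $\limsup s_{l+1}/s_l\ge1$. Then a subsequence of $(v_l)$ tends to some $v$ with $\|F(\lambda^*+v)-\lambda^*\|\ge r=\|v\|$. By \eqref{eq:para}, the point $z=\lambda^*+v$ is fixed. Hence the distances $\|\lambda_{(l)}-z\|$ decrease to $\|\lambda^*-z\|=r$, and are never below $r$. But far along the subsequence,
\[
\|\lambda_{(l)}-z\|=\|s_lv_l-v\|\le s_l\|v_l-v\|+(1-s_l)r<r .
\]
This contradiction shows that $\limsup s_{l+1}/s_l<1$.

\emph{Step 3: averaging.} By the ratio test, $\sum_l\|\lambda_{(l)}-\lambda^*\|\le\kappa$ for some $\kappa>0$. Therefore $\|\bar\lambda_k-\lambda^*\|\le\kappa/k$. The polynomials $\cD^i$ are Lipschitz on the ball of radius $\kappa$ about $\lambda^*$, which gives the second bound.
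\end{proof}

The proof uses nothing about $\cD^i$ except that it is locally Lipschitz. The concavity claim, gradient formula, smoothness estimate, telescoping sum and Jensen's inequality of \cite{Ren} all drop out. This also avoids a separate gap in that proof. Its estimate $\|\nabla\cD^i(\lambda)\|^2\le2L(\cD^i(\lambda^*)-\cD^i(\lambda))$ requires an unconstrained maximizer. Even under the premises of Remark~\ref{rem:cover}, it fails at $\lambda=\lambda^*$ whenever a constraint is slack.

Geometric convergence of such iterations is classical \cite{LuoTseng,Tseng}, and Step~2 replaces the error bound used in those works. The ingredients of our argument also have precedents. Step~1 is the usual argument for paracontractions \cite{Elsner}. The contradiction in Step~2 is an elementary instance of the directional asymptotics of Fej\'er monotone sequences studied by Bauschke, Krishan Lal and Wang \cite{Bauschke}. Obtaining a linear rate from homogeneity and compactness is a familiar device; see, e.g., \cite[Theorem~2.2]{Yang}.

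\begin{remark}
In the setting of Theorem~\ref{thm:main}, Lemma~\ref{lem:affine} shows that the returned policy has the same feedback gains as the GNE $\gamma_{\lambda^*}$, and that its offsets differ by $O(1/k)$. Also, every coordinate of
\[
g(\gamma_{\bar\lambda_k})=g(\gamma_{\lambda^*})-H(\bar\lambda_k-\lambda^*)
\]
is at most $L\kappa/k$. This bounds the violation of \eqref{eq:con} after $k$ iterations.
\end{remark}

\section{Case Studies}

We first verify Assumption~\ref{as:coco} for a basic multi-robot model. We then show that Assumption~\ref{as:gap} cannot take its place.

\subsection{Robots coupled only through constraints}

Call the game \emph{decoupled} if $x_t=(x_t^1,\dots,x_t^N)$, each block obeys $x^i_{t+1}=\hat A^i_tx^i_t+\hat B^i_tu^i_t+w^i_t$, and $\cJ^i$ involves only the states and inputs of robot $i$. The constraints \eqref{eq:con} remain arbitrary.

\begin{proposition}\label{prop:dec}
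In a decoupled game satisfying (S1) and (S2), the matrix $H$ is symmetric positive semidefinite. The bound \eqref{eq:claim} holds for every $\eta\in(0,1/L)$, every $\lambda_{(1)}\ge0$ and every shared multiplier $\lambda^*$.
\end{proposition}

\begin{proof}
Write $g=c+\sum_ig^i$, where $g^i$ is linear in the mean trajectory of robot $i$. Let each robot solve its own control problem
\[
\phi_i(\lambda)=\min_{\gamma^i}\,(\cJ^i+\lambda^\top g^i)
\]
by feedback on its own state. No robot can then influence another. These policies thus form an equilibrium from every state and time, and they equal $\gamma_\lambda$ by (S1).

The function $\phi_i$ is a polynomial of degree at most two, by Lemma~\ref{lem:affine} for one player. As a minimum of affine functions it is concave, and its gradient is the slope $g^i(\gamma_\lambda)$ of the minimizing one. So $g^i(\gamma_\lambda)=q_i-H_i\lambda$ with $H_i=H_i^\top\succeq0$. Hence $H=\sum_iH_i$ is symmetric positive semidefinite, and Theorem~\ref{thm:main} applies.

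It remains to check that all shared multipliers give the same dual value. Since $\cJ^i(\gamma_\lambda)=\phi_i(\lambda)-\lambda^\top\nabla\phi_i(\lambda)$,
\begin{equation}\label{eq:Ddec}
\cD^i(\lambda)=\phi_i(0)+\tfrac12\lambda^\top H_i\lambda+\lambda^\top g(\gamma_\lambda).
\end{equation}
For shared multipliers $\lambda$ and $\mu$, \eqref{eq:kkt} gives
\[
(\lambda-\mu)^\top H(\lambda-\mu)=\lambda^\top g(\gamma_\mu)+\mu^\top g(\gamma_\lambda)\le0 .
\]
Thus $H_i\lambda=H_i\mu$ for every $i$, and $\cD^i(\lambda)=\cD^i(\mu)$.
\end{proof}

Differentiating \eqref{eq:Ddec} gives
\[
\nabla\cD^i(\lambda)=g(\gamma_\lambda)-\sum_{j\ne i}H_j\lambda .
\]
So the gradient formula of \cite[Lemma~2]{Ren} already fails here, as soon as $H_j\ne0$ for some $j\ne i$. Its derivation keeps the opponents' policies fixed, whereas in \eqref{eq:D} they vary with $\lambda$.

\subsection{A game in which dual ascent cycles}\label{sec:cex}

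The example builds on the well-known tendency of explicit gradient steps to spiral outward in a rotational field.

\begin{proposition}\label{prop:cex}
There is a game \eqref{eq:dyn}--\eqref{eq:con} with $N=M=2$ and $T=1$ that satisfies (S1), (S2) and Assumption~\ref{as:gap}, has a unique shared multiplier $\lambda^*$, and has $1/L=4/3$, such that for $\eta=1$ and $\lambda_{(1)}=0$,
\[
\lim_{k\to\infty}\big(\cD^2(\lambda^*)-\cD^2(\bar\lambda_k)\big)>500 .
\]
The returned policies converge to a policy that is not a GNE.
\end{proposition}

\begin{proof}
Set
\[
H=\begin{bmatrix}0&2/3\\-3/4&0\end{bmatrix},\quad
q=\begin{bmatrix}16\\-36\end{bmatrix},\quad Z=4H-2I .
\]
Give each player a state and an input in $\bbR^2$. With $x_0=0$ and standard Gaussian noise, let
\begin{align*}
x_1^1&=u^1+u^2+w^1, & \cJ^1&=\bbE\|x_1^1-Zx_1^2\|^2+\|u^1\|^2,\\
x_1^2&=u^2+w^2, & \cJ^2&=\|u^2\|^2 .
\end{align*}
The constraint is $g=\bbE x_1^1+q=u^1+u^2+q\le0$. Each row is equivalent to a one-sided box chance constraint on $x_1^1$.

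Since $T=1$, a policy is just an input vector. Each player's problem is convex, and either player can achieve $g<0$ whatever the other does. Slater's condition therefore gives Assumption~\ref{as:gap}.

The first-order conditions of the unconstrained game are
\[
2(u^1+u^2-Zu^2)+2u^1+\lambda=0,\qquad 2u^2+\lambda=0 .
\]
Their unique solution is $u^2=-\lambda/2$ and $u^1=\lambda/2-H\lambda$. Hence (S1) holds, and
\begin{align}
g(\gamma_\lambda)&=q-H\lambda=\big(16-\tfrac23\lambda_2,\ \tfrac34\lambda_1-36\big),\notag\\
\cD^2(\lambda)&=\tfrac14\|\lambda\|^2+\lambda^\top g(\gamma_\lambda).\label{eq:D2}
\end{align}
In particular $L=3/4$. In \eqref{eq:kkt}, feasibility forces $\lambda^*_2\ge24$. Complementarity then gives $\lambda^*_1=48$, and in turn $\lambda^*_2=24$. So $\lambda^*=(48,24)$ is the unique shared multiplier, and $\cD^2(\lambda^*)=720$.

For $\eta=1$, the iteration \eqref{eq:alg} runs through the cycle
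\begin{align*}
&(0,0)\to(16,0)\to(32,0)\to(48,0)\to(64,0)\\
&\quad\to(80,12)\to(88,36)\to(80,66)\to(52,90)\\
&\quad\to(8,93)\to(0,63)\to(0,27)\to(0,0).
\end{align*}
Thus $\bar\lambda_k$ tends to the mean $\hat\lambda=(39,\,129/4)$ of these twelve points. There $g(\gamma_{\hat\lambda})=(-11/2,\,-27/4)$, and \eqref{eq:D2} gives $\cD^2(\hat\lambda)=13317/64<209$. This proves the first claim.

At $\gamma_{\hat\lambda}$, both constraints are slack and $u^2\ne0$. Player~2 can lower its cost by shrinking $u^2$ slightly, so this policy is not a GNE.
\end{proof}

In this game $\cD^2(\lambda_1,0)=\lambda_1^2/4+16\lambda_1$, so the dual value is not concave. Two other readings of \eqref{eq:claim} fail as well. Replacing $\cD^2(\lambda^*)$ by $\sup_{\lambda\ge0}\cD^2(\lambda)$ only enlarges the gap. Freezing player~1 at its equilibrium policy turns the dual function into $\frac14\|\lambda^*\|^2-\frac14\|\lambda-\lambda^*\|^2$, whose gap tends to $\frac14\|\hat\lambda-\lambda^*\|^2>0$.

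\begin{remark}
The construction realizes any pair $(H,q)$, so Assumption~\ref{as:gap} places no restriction on $H$. It also shows that Assumption~\ref{as:coco} cannot be weakened to $v^\top Hv\ge0$. Take
\[
H=\frac1{\sqrt2}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad q=(16,\,-24\sqrt2),\qquad\eta=1 .
\]
This multiplies the second coordinates of the cycle, of $\lambda^*$ and of $\hat\lambda$ by $2\sqrt2/3$. We still have $g(\gamma_{\hat\lambda})<0$, and $\|\hat\lambda\|^2=2445.5<2816=\|\lambda^*\|^2$. By \eqref{eq:D2}, the bound \eqref{eq:claim} fails again.
\end{remark}

\subsection{Limitations}

Assumption~\ref{as:coco} is sufficient, and we do not claim that it is necessary for a given game. The constants $\kappa$ and $\xi$ come from compactness. They are not explicit, and they depend on the game, the step size and the initial guess. Our results concern the affine constraints \eqref{eq:con}; we do not examine their derivation from chance constraints in \cite{Ren}. The counterexample has no bearing on the experiments reported there.

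\section{Conclusion}

Strong duality does not ensure that dual ascent solves a constrained LQG game. Under (S1), (S2) and cocoercivity, the multiplier errors are summable by a short compactness argument. The $O(1/k)$ bounds on dual values, policies and constraint violations then follow by averaging. Cocoercivity holds wherever the premises of the original proof hold, and for robots that interact only through their constraints.

\appendix[Proof of Lemma~\ref{lem:affine}]

\begin{proof}
We run the usual backward induction \cite[Ch.~6]{Basar}, treating $\lambda$ as an additional constant state. Apart from the term $\lambda^\top c$, the cost $\cL^i$ is the expected sum of the stage costs
\[
\|x_{t+1}\|^2_{Q^i_{t+1}}+\|u^i_t\|^2_{R^i_t}+\lambda^\top C_{t+1}x_{t+1}.
\]
We claim that the equilibrium cost-to-go $V^i_t(x,\lambda)$ is a quadratic form in $(x,\lambda)$ plus a constant, and is convex in $x$. This holds for $V^i_T=0$.

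Assume it at time $t+1$, and let $u=(u^1_t,\dots,u^N_t)$. Given $x_t=x$, player $i$ minimizes the expectation of its stage cost plus $V^i_{t+1}(x_{t+1},\lambda)$. Since $\bbE w_t=0$, this expectation is a quadratic form in $(x,u,\lambda)$ plus a constant, and is convex in $(x,u)$. The stage equilibria are therefore the solutions of the first-order conditions. These form a square linear system in $u$, with a constant matrix and a right-hand side linear in $(x,\lambda)$. By (S1) the matrix is invertible, so $u$ is linear in $(x,\lambda)$. Substituting for $u$ proves the claim at time $t$.

Hence $\cD^i(\lambda)=V^i_0(x_0,\lambda)+\lambda^\top c$ is a polynomial of degree at most two. Taking expectations in \eqref{eq:dyn} shows that each $\bbE x_t$ is affine in $\lambda$, and so is $g(\gamma_\lambda)$.
\end{proof}

\end{document}
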